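# A Converse to the Oracle Property in Regular Parametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

At a parameter with $k$ nonzero coefficients, an estimator with the oracle property has normalized asymptotic risk $k$. This matches an information bound: under any prior, the risk is almost everywhere at least the local dimension of the prior. We determine all cases of equality, for uniformly locally asymptotically normal models of fixed dimension with quadratic loss in the Fisher metric. The prior and the estimator are arbitrary. At almost every parameter where equality holds, the dimension is an integer $k$, the magnified prior becomes uniform on a $k$-dimensional affine submodel, and the estimator agrees to first order with the oracle estimator for that submodel. The submodel may vary with the sample size, and convergence holds along sample sizes of logarithmic density one. Conversely, one explicit estimator attains the bound at almost every point where the prior has this form. We also prove a stable version, with an exponent that does not depend on the model or the estimator.

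**Key Words:** Information bound, local dimension, oracle estimator, SCAD, superefficiency, tangent measure.

## 1 Introduction

Fan and Li (2001) showed that a suitably tuned nonconcave penalized likelihood estimator behaves asymptotically like maximum likelihood in the correct submodel. If $k$ of the $d$ coefficients are nonzero, its normalized risk is $k$ rather than $d$. They related this gain to Hodges' example and took the oracle as the standard of performance. Their argument starts from a list of linear submodels, and it leaves open whether that standard is intrinsic. Prior knowledge need not take the form of a submodel, and an estimator need not be asymptotically linear or normal. Could some different procedure exploit some different structure equally well?

Information theory makes the question precise. Describe the structure by a prior $\mu$, which may be arbitrarily singular. The number of free parameters near $\beta$ is then the local dimension $s(\beta)$ of $\mu$, and $s(\beta)$ bounds the normalized risk from below. This inequality is essentially known. Rissanen (1986) and Barron and Hengartner (1998) obtained bounds of this kind for smooth priors, extending the theorem of Le Cam (1953) that superefficiency occurs only on a null set. Wu and Verdú (2011) compared the Gaussian Bayes risk with the information dimension for general priors, and found that the normalized Bayes risk oscillates for the Cantor distribution.

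Much less is known about equality. Within a given smooth model, the first order uniqueness of efficient estimators is classical (see Hájek, 1972). For asymptotically normal estimators of a scalar, Vovk (2009) showed that the points of superefficiency are countable. These results assume either the submodel or the form of the limit distribution.

We assume neither. For regular models of fixed dimension, we prove that attaining the bound forces both the submodel and the oracle property, at $\mu$-almost every parameter and for almost all sample sizes in the sense of logarithmic density. We also identify the priors for which the bound can be attained. The results concern risk at fixed parameters, and do not affect the criticism of Leeb and Pötscher (2008) that sparse estimators have large maximal risk.

The proof borrows two ideas from geometric measure theory. The first is to magnify a measure at a random point and a random scale, and to study the invariant limit (Mörters and Preiss, 1998; Furstenberg, 2008; Hochman, 2010). The second is that a Gaussian integral which is constant on the support of a measure confines that support to an analytic set. Kirchheim and Preiss (2002) used this for uniformly distributed measures, in connection with the integrality theorem of Marstrand (1964). Here the constant function is the risk of a Bayes rule.

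Section 2 gives the definitions, Section 3 the main results and Section 4 some examples. Section 5 concludes. The regularity conditions and all proofs are in the Appendix.

## 2 Risk, oracle estimators and dimension

Let $\Omega\subset\mathbb R^d$ be an open parameter set, $I(\beta)$ the Fisher information, and $\tilde\beta_n$ an efficient estimator in the full model. For an arbitrary estimator $\hat\beta_n$, put
$$U_n(\beta)=\sqrt n\,I(\beta)^{1/2}(\hat\beta_n-\beta),\qquad \Delta_n(\beta)=\sqrt n\,I(\beta)^{1/2}(\tilde\beta_n-\beta).$$
Conditions (A)–(C) in the Appendix express uniform local asymptotic normality. They place no restriction on $\hat\beta_n$.

### 2.1 Asymptotic risk

For a function $a$ on $[1,\infty)$, let
$$\operatorname{Av}_N a=\frac1{\log N}\int_1^N a(\gamma)\,\frac{d\gamma}{\gamma}.$$
A sequence $a_n$ is averaged by taking $n=\lfloor\gamma\rfloor$. A set of integers has *density one* if the average of its indicator tends to one. For a bounded nonnegative sequence, $\operatorname{Av}_Na_n\to0$ if and only if $a_n\to0$ along a set of density one.

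Let $R_{n,M}(\beta)=E_\beta\{M\wedge|U_n(\beta)|^2\}$. The *asymptotic risk* $R(\beta)$ is the least $r\in[0,\infty]$ such that
$$\operatorname{Av}_N\{R_{n,M}(\beta)-r\}_+\to0\quad\text{for every }M.$$
Since $R(\beta)\le\limsup_nE_\beta|U_n(\beta)|^2$, any consequence of an upper bound on $R$ also follows from that bound on the usual limiting risk.

### 2.2 The oracle property without a prescribed submodel

Suppose an oracle reveals that the parameter lies in the affine submodel $\beta+T$. The efficient estimator in that submodel has standardized error $\Pi\Delta_n+o_P(1)$, where $\Pi$ is the orthogonal projection onto $I(\beta)^{1/2}T$. We therefore define
$$D_{n,k}(\beta)=\min_\Pi E_\beta\{1\wedge|U_n-\Pi\Delta_n|\},$$
where $\Pi$ ranges over the orthogonal projections of rank $k$.

The estimator has the *oracle property of rank $k$ at $\beta$* if $\operatorname{Av}_ND_{n,k}(\beta)\to0$. In that case $|U_n|^2$ tends in law to $\chi^2_k$ along a set of density one, so $R(\beta)=k$. This is a first order notion, since asymptotic risk cannot distinguish an exact zero from an estimate of size $o_P(n^{-1/2})$.

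### 2.3 Local dimension and flat priors

The local dimension of a Borel probability measure $\mu$ on $\Omega$ is
$$s(\beta)=\liminf_{t\to0}\frac{\log\mu\{B(\beta,t)\}}{\log t},$$
where $B(\beta,t)$ is the closed ball. Even the upper limit is at most $d$ for $\mu$-almost every $\beta$.

Let $\mu_{\beta,n}$ be the image of $\mu$ under $x\mapsto\sqrt n\,I(\beta)^{1/2}(x-\beta)$, and let $\Pi_n$ be orthogonal projections of rank $k$. We call $\mu$ *$k$-flat at $\beta$ along $\Pi_n$* if some set of density one has the following property. On each of its subsequences along which $\Pi_n\to\Pi$, suitable positive multiples of $\mu_{\beta,n}$ converge vaguely to Lebesgue measure on the range of $\Pi$. For $k=0$ the limit is a point mass.

## 3 Necessity of the oracle property

### 3.1 The case of equality

**Theorem 1.** *Assume Conditions (A)–(C). Let $\mu$ be any prior and $\hat\beta_n$ any estimator. Then $R(\beta)\ge s(\beta)$ for $\mu$-almost every $\beta$. For $\mu$-almost every $\beta$ with $R(\beta)=s(\beta)$, the following hold.*

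*(i) (**Integrality**) The number $k=s(\beta)$ is an integer.*

*(ii) (**Oracle property**) There are nonrandom orthogonal projections $\Pi_n=\Pi_n(\beta)$ of rank $k$ such that, along a set of density one,*
$$U_n(\beta)=\Pi_n\Delta_n(\beta)+o_P(1).$$

*(iii) (**Flatness**) The prior is $k$-flat at $\beta$ along the same projections.*

**Remark 1:** Suppose also that $U_n(\beta)$ converges in distribution. By (ii) its limit is $N(0,\Pi)$ for a projection $\Pi$ of rank $k$. Hence, along the full sequence,
$$\sqrt n(\hat\beta_n-\beta)\to N\big(0,\;W\{W^TI(\beta)W\}^{-1}W^T\big)$$
for some $d\times k$ matrix $W$ of rank $k$. When the columns of $W$ are coordinate vectors, this is the oracle distribution of Fan and Li.

Flatness is also sufficient. Consider the approximate posterior mean
$$\hat\beta_n^\mu=\frac{\int x\,e_n(x)\,d\mu(x)}{\int e_n(x)\,d\mu(x)},\qquad e_n(x)=\exp\Big\{-\frac n2(\tilde\beta_n-x)^TI(\tilde\beta_n)(\tilde\beta_n-x)\Big\}.\tag{3.1}$$

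**Theorem 2.** *Assume Conditions (A)–(C) and let $\mu$ be any prior. For $\mu$-almost every $\beta$ at which $\mu$ is $k$-flat, the estimator (3.1) has the oracle property of rank $k$, and $R(\beta)=s(\beta)=k$.*

Up to null sets, then, the bound can be attained exactly at the flat points of the prior, and only by estimators with the oracle property.

### 3.2 Stability

The next result involves no prior and is uniform over estimators. A smooth set of dimension $r$ contains about $N^{r/2}$ points that can be told apart with $N$ observations. The theorem says that polynomially fewer points can have risk near or below $r$ without approximate oracle behavior.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there is an $\eta>0$, depending only on $d$ and $\varepsilon$, with the following property. For any model satisfying Conditions (A)–(C) and any compact $K\subset\Omega$, there are constants $C$ and $N_0$ such that the following holds for all $N\ge N_0$, all $r\in[0,d]$ and every estimator. Outside a union of at most $CN^{(r-\eta)/2}$ balls of radius $N^{-1/2}$, each $\beta\in K$ with*
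$$\operatorname{Av}_N\{R_{n,1/\eta}(\beta)-r\}_+\le\eta\tag{3.2}$$
*satisfies $|r-k|<\varepsilon$ and $\operatorname{Av}_ND_{n,k}(\beta)<\varepsilon$ for some integer $k$.*

**Corollary 1.** *Assume Conditions (A)–(C) and let $\hat\beta_n$ be any estimator.*

*(i) If $r\in(0,d)$ is not an integer, the Hausdorff dimension of $\{\beta:R(\beta)\le r\}$ is at most a constant $c(d,r)<r$.*

*(ii) If $k\in\{1,\dots,d\}$, the estimator has the oracle property of rank $k$ at every point of $\{\beta:R(\beta)\le k\}$ outside a set of $k$-dimensional Hausdorff measure zero.*

### 3.3 Bayes estimators

The local dimension bounds the limiting risk of a posterior mean from above. Convergence of that risk is therefore enough to force the oracle property.

**Corollary 2.** *Let $Y\sim N(\beta,\gamma^{-1}\mathrm{Id})$, which for integer $\gamma$ is a normal sample mean. Let $\mu$ be any compactly supported prior, and put $b_\gamma(\beta)=\gamma E_\beta|m_\gamma(Y)-\beta|^2$, where $m_\gamma$ is the posterior mean. For $\mu$-almost every $\beta$, if $b_\gamma(\beta)$ converges as the real number $\gamma$ tends to infinity, then its limit equals $s(\beta)$, and (i)–(iii) of Theorem 1 hold for the posterior mean.*

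## 4 Examples

**Example 4.1.** (Variable selection) Let $\mu$ be a mixture of distributions with densities on the coordinate subspaces. Almost everywhere, $s(\beta)$ is the number of nonzero coefficients and $\mu$ is flat along the corresponding subspace. By Theorem 2 of Fan and Li (2001), the root-$n$ consistent SCAD estimator attains the bound under their conditions.

**Example 4.2.** (Integer dimension without flatness) Replace the unit square by its four corner squares of side $1/4$, and iterate. The uniform distribution on the limit set has $s(\beta)=1$. Every small ball centered on the set contains a square of the construction of comparable size and mass, so the magnified prior never concentrates near a line. By Theorem 1, every estimator has $R(\beta)>1$ almost everywhere. Knowing that $\beta$ lies in this set is strictly less useful than knowing that it lies on a line.

**Example 4.3.** (Exceptional sample sizes) Density one cannot be replaced by the full sequence, even for the usual limiting risk. Sample from $N(\beta,1)$. Consider the $\beta\in[0,1]$ that lie within $j^{-1}n_j^{-1/2}$ of the lattice $jn_j^{-1/2}\mathbb Z$ for every $j\ge2$. Stage $j$ retains a proportion of order $j^{-2}$. If $n_j$ grows fast enough, this set therefore carries a prior of local dimension one. Use the sample mean, rounded to the $j$th lattice when $n=n_j$. Then $\limsup_nE_\beta U_n^2=1$ on the set, but $U_{n_j}\to0$ in probability.

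## 5 Conclusion

In regular models of fixed dimension, the oracle property characterizes equality in the information bound, almost everywhere and along sample sizes of density one. The submodel, the asymptotic linearity and the normal limit all follow from the value of the risk. The constant $\eta$ in Theorem 3 comes from a compactness argument, and we have no explicit value for it. Our proof also uses finite dimension in an essential way, and says nothing about a diverging number of parameters.

## Appendix: Proofs

**Regularity Conditions:**

(A) The data $\omega$ at stage $n$ have a positive, jointly measurable density $f_n(\omega,\beta)$ with respect to a $\sigma$-finite measure. The matrix $I(\beta)$ is continuous and positive definite.

(B) The estimator $\tilde\beta_n$ takes values in $\Omega$. Under $\beta$, $\Delta_n(\beta)\to N(0,\mathrm{Id})$ in distribution, uniformly on compact subsets of $\Omega$.

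(C) Let
$$\rho_n(\beta,h)=\log\frac{f_n\{\omega,\beta+n^{-1/2}I(\beta)^{-1/2}h\}}{f_n(\omega,\beta)}-h^T\Delta_n(\beta)+\frac{|h|^2}2 .$$
For each $c>0$, $P_\beta\{|\rho_n(\beta,h)|>c\}\to0$ uniformly for $\beta$ in compact sets and $h$ in bounded sets.

These conditions hold for independent, identically distributed Euclidean observations from an identifiable, continuously Hellinger differentiable model with common support and nonsingular information. See Bickel, Klaassen, Ritov and Wellner (1993, §§2.1 and 2.5).

We use two known identities. Let $X$ have a compactly supported law $P$, and let $Y_\gamma=\sqrt\gamma X+Z_0$ with $Z_0$ an independent standard normal vector. Write $m_{P,\gamma}$ for the posterior mean of $X$ under the prior $P$. The mutual information $J(N)$ between $X$ and $Y_N$ satisfies
$$J(N)=\frac12\int_0^NE|X-m_{P,\gamma}(Y_\gamma)|^2\,d\gamma\tag{A.1}$$
(Guo, Shamai and Verdú, 2005). For a second compactly supported prior $Q$,
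$$\frac12\int_0^NE|m_{P,\gamma}(Y_\gamma)-m_{Q,\gamma}(Y_\gamma)|^2\,d\gamma=\mathrm{KL}(P_N\|Q_N)\le\mathrm{KL}(P\|Q),\tag{A.2}$$
where $P_N,Q_N$ are the laws of $Y_N$ under the two priors (Verdú, 2010). This is Girsanov's formula for the observation process in its innovation form.

**Magnified measures.** Put $w(x)=(1+|x|)^{-d-2}$. Let $\mathcal M$ be the set of Borel measures $\nu$ on $\mathbb R^d$ with $\int w\,d\nu=1$. We give it the topology of weak convergence of the probability measures $w\nu$, which makes it a Polish space. Let $S_{h,a}\nu$ be the image of $\nu$ under $x\mapsto a(x-h)$, normalized to lie in $\mathcal M$. This is continuous in $(\nu,h,a)$ for $a>0$.

Let $\phi$ be the standard normal density. Define the probability measure $\pi_{\nu,z}(dh)\propto\phi(z-h)\,\nu(dh)$, and put
$$\psi_\nu(z)=\int h\,\pi_{\nu,z}(dh),\qquad q_\nu(h)=\int|\psi_\nu(z)-h|^2\phi(z-h)\,dz .$$
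These are the posterior, the Bayes rule and its risk function. The first two are continuous in $(\nu,z)$. Jensen's inequality gives
$$e^{|\psi_\nu(z)-z|^2/4}\le\frac{\int e^{-|h-z|^2/4}\,d\nu}{\int e^{-|h-z|^2/2}\,d\nu}\le C_\nu(1+|z|)^{d+2}e^{|z|^2}.$$
Thus $\psi_\nu$ grows at most linearly, and $q_\nu$ is real analytic. Also
$$\psi_{S_{h,1}\nu}(z-h)=\psi_\nu(z)-h,\qquad q_{S_{h,1}\nu}(0)=q_\nu(h).\tag{A.3}$$

**Lemma 1.** *Let $\nu$ be a random element of $\mathcal M$, let $Z$ be an independent standard normal vector, and let $H$ have conditional law $\pi_{\nu,Z}$. Suppose that*
$$S_{0,a}\nu\overset d=\nu\ \text{ for all }a>0,\qquad(S_{H,1}\nu,\,Z-H)\overset d=(\nu,Z).\tag{A.4}$$
*If $q_\nu(0)=r$ almost surely for a constant $r$, then $r$ is an integer and $\psi_\nu$ is almost surely an orthogonal projection of rank $r$.*

**Proof of Lemma 1:**

Given $\nu$, the law of $H$ is equivalent to $\nu$. By (A.3) and (A.4), almost surely $0\in\operatorname{supp}\nu$ and $q_\nu=r$ holds $\nu$-almost everywhere. The affine hull $V$ of the support is therefore a linear subspace. Its dimension is unchanged by $S_{h,a}$, so (A.4) remains true after conditioning on $\dim V=j$. We condition on any such event of positive probability.

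We first show that $j\le r$. Suppose that $j>r$. The minimax risk for a normal mean in $V$ is $j$, so the analytic function $g=q_\nu-r$ does not vanish identically on $V$. At each zero $h$ of $g$, some partial derivative $\partial^\alpha g$ along $V$, possibly of order zero, vanishes and has nonzero gradient. Within $B(h,t)$, the zero set of $\partial^\alpha g$ then lies within $O(t^2)$ of $h+V_h$, where $V_h$ is a subspace of dimension $j-1$.

There are countably many such zero sets. By the Besicovitch density theorem (Mattila, 1995, Corollary 2.14), $\nu$-almost every $h$ is a $\nu$-density point of each one that contains it.

Let $G(\nu)$ be the $j$th largest eigenvalue of $\int xx^T(1-|x|)_+\,d\nu(x)$. Every member of $\mathcal M$ gives the unit ball mass at most $2^{d+2}$, so $G$ is bounded. For $\nu$-almost every $h$, the preceding two paragraphs give
$$G(S_{h,a}\nu)\le\int_{|x|\le1}\operatorname{dist}(x,V_h)^2\,d(S_{h,a}\nu)(x)\to0\qquad(a\to\infty).$$
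But $S_{H,a}\nu=S_{0,a}S_{H,1}\nu$ has the law of $\nu$. Dominated convergence yields $EG(\nu)=0$. Hence $G(S_{0,1/m}\nu)=0$ for all positive integers $m$, almost surely. The part of the support in each open ball of radius $m$ about the origin then spans fewer than $j$ dimensions. This contradicts $\dim V=j$.

Now let $\Pi$ be the projection onto $V$. Since $H\in V$, the measures $\nu$ and $S_{H,1}\nu$ have the same hull. By (A.4), and since $\psi_\nu(Z)$ is the conditional mean of $H$,
$$j=E|\Pi Z|^2=E|\Pi Z-H|^2=E|\Pi Z-\psi_\nu(Z)|^2+E|\psi_\nu(Z)-H|^2 .$$
By (A.3) and (A.4), the last term equals $E|\psi_\nu(Z)|^2=r$. As $j\le r$, we obtain $j=r$ and $\psi_\nu(Z)=\Pi Z$ almost surely. Continuity gives $\psi_\nu=\Pi$. ∎

The next lemma transfers this to the statistical model. Fix $\beta_0\in\Omega$ and put $A=I(\beta_0)^{1/2}$. Let $\nu^\mu_{\beta,\gamma}\in\mathcal M$ be the normalized image of $\mu$ under $x\mapsto\sqrt\gamma A(x-\beta)$. With $n=\lfloor\gamma\rfloor$ and $\nu=\nu^\mu_{\beta,\gamma}$, define
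$$F^\mu_k(\beta,\gamma)=\min_{\operatorname{rank}\Pi=k}\Big[E_\beta\{1\wedge|U_n-\Pi\Delta_n|\}+\int\{1\wedge|\psi_\nu(z)-\Pi z|\}\phi(z)\,dz\Big].\tag{A.5}$$

**Lemma 2.** *For every $\varepsilon>0$ there is an $\eta=\eta(d,\varepsilon)>0$ with the following property. In any model satisfying Conditions (A)–(C), each $\beta_0$ has an open neighborhood $O$ and a number $N_0$ for which the following holds. Let $N\ge N_0$ and $r\in[0,d]$, and suppose that a prior $\mu$ on $O$ and an estimator satisfy*
$$\sup_x\mu\{B(x,N^{-1/2})\}\le N^{-(r-\eta)/2},\qquad\int\operatorname{Av}_N(R_{n,1/\eta}-r)_+\,d\mu\le\eta.\tag{A.6}$$
*Then $|r-k|<\varepsilon$ and $\int\operatorname{Av}_NF_k^\mu\,d\mu<\varepsilon$ for some integer $k$.*

The lemma remains true if $\eta$ or $O$ is made smaller.

**Proof of Lemma 2:**

Suppose the lemma fails for some $\varepsilon$. For each $i$, take a model and a point $\beta_0$ for which it fails with $\eta=1/i$. Choose a ball $O$ about $\beta_0$, with closure in $\Omega$, such that $AO$ has diameter at most one and $\|I(\beta)^{1/2}A^{-1}-\mathrm{Id}\|\le1/i$ on $O$. Choose $n_i\ge i$ such that, for $n\ge n_i$, $\beta\in O$ and $|h|\le i$,

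- the law of $\Delta_n(\beta)$ is within Prokhorov distance $1/i$ of $N(0,\mathrm{Id})$, and
- $P_\beta\{|\rho_n(\beta,h)|>1/i\}\le1/i$.

Then take a counterexample $(N,r_i,\mu,\hat\beta)$ with $\log N\ge i(\log n_i+C_A)$. Here $C_A$ is the positive constant in Step 3, which depends only on $d$ and $A$. We suppress the index $i$ on most objects, and may assume that $r_i\to r$.

Draw $\beta$ from $\mu$ and, independently, $\gamma$ with density $1/(\gamma\log N)$ on $[1,N]$. Put $n=\lfloor\gamma\rfloor$ and draw the data from $f_n(\cdot,\beta)$. Set
$$\nu=\nu^\mu_{\beta,\gamma},\qquad Z=\sqrt\gamma A(\tilde\beta_n-\beta),\qquad U=\sqrt\gamma A(\hat\beta_n-\beta).$$
Given all of these, draw $H$ from $\pi_{\nu,Z}$. We have $P(n\ge n_i)\to1$ and $(\Delta_n,U_n)=(\Gamma Z,\Gamma U)$, where $\Gamma=(n/\gamma)^{1/2}I(\beta)^{1/2}A^{-1}\to\mathrm{Id}$ in probability.

Let $\Lambda$ be the conditional law of $(\Delta_n,U_n)$ given $(\beta,\gamma)$. We regard both vectors as points of the one-point compactification of $\mathbb R^d$, so that $\Lambda$ ranges over a compact space.

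*Step 1: Passing to a limit.* Fix $\gamma$ and let $\mu'$ be the image of $\mu$ under $\sqrt\gamma A$. Partition $\mathbb R^d$ into congruent cubes $Q$ of diameter one. For $y\in Q$ we have $\int w(x-y)\,d\mu'(x)\ge2^{-d-2}\mu'(Q)$. Therefore
$$E\Big\{\int|x|w(x)\,d\nu\;\Big|\;\gamma\Big\}\le2^{d+2}\int\sum_Q\sup_{y\in Q}|x-y|\,w(x-y)\,d\mu'(x)\le C_d .$$
It follows that $\nu$ is tight in $\mathcal M$. Since $\pi_{\nu,z}$ is continuous, $(\nu,\Lambda,Z,U,H)$ converges in distribution along a subsequence. We mark the limit with stars. It has three properties:

- Given $(\nu_*,\Lambda_*)$, the pair $(Z_*,U_*)$ has law $\Lambda_*$.
- The first marginal of $\Lambda_*$ is standard normal, so $Z_*$ is independent of $(\nu_*,\Lambda_*)$.
- Given the other variables, $H_*$ has law $\pi_{\nu_*,Z_*}$.

For fixed $M$, the second part of (A.6) gives $E\{\int(M\wedge|u|^2)\,d\Lambda_*-r\}_+=0$. Letting $M\to\infty$, we get
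$$\int|u|^2\,d\Lambda_*(z,u)\le r\quad\text{almost surely}.\tag{A.7}$$
In particular $U_*$ is finite.

*Step 2: Invariance.* For fixed $a>0$, the laws of $\gamma$ and $a^2\gamma$ differ by $O(1/\log N)$ in total variation. Hence $S_{0,a}\nu_*\overset d=\nu_*$.

Put $\beta'=\beta+\gamma^{-1/2}A^{-1}H$ and $e(\omega,x)=\exp\{-\gamma|A(\tilde\beta_n-x)|^2/2\}$. Given $\gamma$, the triple $(\beta,\beta',\omega)$ has density
$$f_n(\omega,\beta)\,e(\omega,\beta')\Big/\int e(\omega,x)\,d\mu(x)$$
with respect to the product of $\mu\otimes\mu$ and the dominating measure. Interchanging $\beta$ and $\beta'$ gives another probability density. Its ratio to the first is
$$\mathcal L=\frac{f_n(\omega,\beta')}{f_n(\omega,\beta)}\,e^{-H^TZ+|H|^2/2}=\exp\{\rho_n(\beta,\Gamma H)+o_P(1)\}.$$

When $(\nu,Z)$ lies in a fixed compact set, $\pi_{\nu,Z}\le C\,w\nu$ for a constant $C$. The probability measure $w\nu$ does not depend on the data. So the probability that $(\nu,Z)$ lies in this set, $n\ge n_i$, $|\Gamma H|\le i$ and $|\rho_n(\beta,\Gamma H)|>1/i$ is at most $C/i$. By tightness, $\mathcal L\to1$ in probability.

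The total variation distance between the two laws is $E(1-\mathcal L)_+$, which tends to zero. Replacing $\beta$ by $\beta'$ turns $(\nu,Z,U)$ into $(S_{H,1}\nu,Z-H,U-H)$. Consequently
$$(S_{H_*,1}\nu_*,\;Z_*-H_*,\;U_*-H_*)\overset d=(\nu_*,Z_*,U_*).\tag{A.8}$$

*Step 3: The information bound.* Apply (A.1) to $X=A\beta$, with $Z_0$ independent of $(\beta,\gamma)$. Then
$$\psi_\nu(Z_0)=\sqrt\gamma\{m_{P,\gamma}(Y_\gamma)-X\}=Z_0-E(Z_0\mid Y_\gamma,\gamma).$$
The last form shows that $E|\psi_\nu(Z_0)|^4\le16E|Z_0|^4$.

Since $AO$ has diameter at most one, $J(1)\le1/2$. Summing the first part of (A.6) over cubes of diameter $N^{-1/2}$ shows that the density of $Y_N$ is at most $N^{-(r_i-\eta)/2}$ times a constant depending on $d$ and $A$. As $J(N)$ is the differential entropy of $Y_N$ minus that of $Z_0$,
$$E|\psi_\nu(Z_0)|^2=\frac{2\{J(N)-J(1)\}}{\log N}\ge r_i-\eta-\frac{C_A}{\log N}.$$
Uniform integrability now gives $E|\psi_{\nu_*}(Z_*)|^2\ge r$.

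*Step 4: Equality.* By (A.3), (A.7) and (A.8),
$$\begin{aligned}r\ge E|U_*|^2=E|U_*-H_*|^2&=E|U_*-\psi_{\nu_*}(Z_*)|^2+E|\psi_{\nu_*}(Z_*)-H_*|^2\\&=E|U_*-\psi_{\nu_*}(Z_*)|^2+E|\psi_{\nu_*}(Z_*)|^2 .\end{aligned}$$
Step 3 forces $U_*=\psi_{\nu_*}(Z_*)$ almost surely. Then (A.7) says that $q_{\nu_*}(0)\le r$ almost surely, while Step 3 says that its mean is at least $r$. So $q_{\nu_*}(0)=r$ almost surely.

By Lemma 1, $r$ is an integer $k$ and $\psi_{\nu_*}$ is a projection $\Pi_*$ of rank $k$. Thus $\Lambda_*$ is the image of the standard normal law under $z\mapsto(z,\Pi_*z)$.

Give $1\wedge|u-\Pi z|$ the value one when either argument is infinite. The right side of (A.5) is then a bounded, upper semicontinuous function of $(\nu,\Lambda)$, and it vanishes at $(\nu_*,\Lambda_*)$. Hence $\int\operatorname{Av}_NF_k^\mu\,d\mu\to0$. Since also $r_i\to k$, this contradicts the choice of the counterexamples. ∎

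**Proof of Theorem 1:**

The assertions are local, so we may assume that $\mu$ has compact support in $\Omega$. It suffices to prove (i)–(iii) at almost every $\beta$ with $R(\beta)\le s(\beta)$, because (ii) then gives $R(\beta)=s(\beta)$.

Fix $\varepsilon=1/m$ with $m\ge3$, and take $\eta\le\varepsilon$ from Lemma 2. Cover $\Omega$ by countably many of its neighborhoods $O$, each of diameter at most $\varepsilon$. Fix one of them and a rational $r\in[0,d]$, and let $k$ be an integer nearest to $r$. Let $E_N$ be the set of $\beta\in O$ such that
$$\mu\{B(\beta,2N^{-1/2})\}\le N^{-(r-\eta/2)/2},\qquad\operatorname{Av}_N\{R_{n,1/\eta}(\beta)-r\}_+\le\eta,\tag{A.9}$$
and either $|r-k|\ge\varepsilon$ or $\operatorname{Av}_NF^\mu_k(\beta,\cdot)>2\varepsilon$.

We claim that $\mu(E_N)<(\log N)^{-2}$ for all large $N$. If this fails for a large $N$, the conditional prior $\mu_N=\mu(\cdot\mid E_N)$ satisfies (A.6). Lemma 2 gives $|r-k|<\varepsilon$ and $\int\operatorname{Av}_NF_k^{\mu_N}d\mu_N<\varepsilon$. Apply (A.2) to the images of $\mu_N$ and $\mu$ under $A$. With the Cauchy–Schwarz inequality, it yields
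$$\int\operatorname{Av}_N|F_k^\mu-F_k^{\mu_N}|\,d\mu_N\le\Big\{\frac{2\,\mathrm{KL}(\mu_N\|\mu)}{\log N}\Big\}^{1/2}\le\Big(\frac{4\log\log N}{\log N}\Big)^{1/2}<\varepsilon .$$
This contradicts the definition of $E_N$, and proves the claim.

By the Borel–Cantelli lemma, almost every $\beta$ lies in only finitely many of the sets $E_{2^l}$. This holds simultaneously for the countably many choices of $m$, $O$ and $r$.

Fix such a $\beta$ with $R(\beta)\le s(\beta)\le d$. For each $m$, choose $O\ni\beta$ and $r$ with $s(\beta)\le r<s(\beta)+\eta/2$. Then (A.9) holds for all large $N$. The average of a bounded function changes by $O(1/\log N)$ between $N$ and $2N$, so
$$|s(\beta)-k|<2/m,\qquad\limsup_N\operatorname{Av}_NF^\mu_k(\beta,\cdot)\le2/m .$$
Letting $m\to\infty$ proves (i), and $k=s(\beta)$ for every $m\ge3$.

Write $F^{(m)}$ and $A_m$ for the function and the matrix belonging to $m$. Then $A_m\to I(\beta)^{1/2}$. Choose integers $N_m\ge2$ such that $\log N_m\ge m\log N_{m-1}$ and $\operatorname{Av}_NF^{(m)}\le3/m$ for $N\ge N_m$. The function equal to $F^{(m)}$ on $[N_m,N_{m+1})$ has averages tending to zero.

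Pick $\gamma_n\in[n,n+1)$ at which this function is at most its mean on that interval under $d\gamma/\gamma$. Its values at $\gamma_n$ tend to zero along a set of density one. Let $\Pi_n$ be the minimizing projections in (A.5), and $\nu_n$ the corresponding measures. The first term of (A.5) gives (ii).

For (iii), take a subsequence of this set along which $\Pi_n\to\Pi$. By the second term of (A.5), every further subsequence has one along which $\psi_{\nu_n}(z)\to\Pi z$ for almost every $z$. Now $\psi_{\nu_n}$ is the gradient of the convex function
$$\kappa_n(z)=\log\int e^{z^Th}\,\pi_{\nu_n,0}(dh),$$
and $\kappa_n(0)=0$. Convexity gives $-\kappa_n(-z)\le\kappa_n(z)\le z^T\psi_{\nu_n}(z)$. So the $\kappa_n$ are bounded at each point of a dense set, and are therefore uniformly bounded and uniformly Lipschitz on compact sets.

Every limit of the $\kappa_n$ has gradient $\Pi z$, whence $\kappa_n(z)\to|\Pi z|^2/2$. Thus $\pi_{\nu_n,0}\to N(0,\Pi)$ weakly. On multiplying by $e^{|h|^2/2}$, we see that multiples of $\nu_n$ converge vaguely to Lebesgue measure on the range of $\Pi$. Finally, $\mu_{\beta,n}$ is a multiple of the image of $\nu_n$ under a linear map tending to the identity. This proves (iii). ∎

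**Proof of Theorem 2:**

For real $u$, put $a(u)=-\log\mu\{x:|I(\beta)^{1/2}(x-\beta)|\le e^{-u}\}$. This function is nonnegative and nondecreasing. For almost every $\beta$, $a(u)\le(d+1)u$ for large $u$. Fix such a $\beta$ at which $\mu$ is $k$-flat along $\Pi_n$.

Let $L>0$. By the Vitali covering lemma, the set of $u\in[0,T]$ such that $a(u)-a(u-v)>Lv$ for some $v>0$ has outer measure at most $5a(T)/L$. If $[\frac12\log n,\frac12\log(n+1))$ contains a point without this property, then
$$\mu_{\beta,n}\{B(0,\lambda)\}\le(2\lambda)^L\mu_{\beta,n}\{B(0,1)\}\quad\text{for all }\lambda\ge1.\tag{A.10}$$
So (A.10) fails only on a set of upper logarithmic density at most $5(d+1)/L$.

For the estimator (3.1), $U_n$ is the mean of the probability measure proportional to
$$\exp\{-(\Delta_n-h)^T\Sigma_n(\Delta_n-h)/2\}\,\mu_{\beta,n}(dh),$$
where $\Sigma_n=I(\beta)^{-1/2}I(\tilde\beta_n)I(\beta)^{-1/2}\to\mathrm{Id}$ in probability.

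Consider a subsequence of the set in the definition of flatness on which (A.10) holds and $\Pi_n\to\Pi$. Vague convergence and (A.10) imply that the normalized Gaussian integrals converge, uniformly for bounded $\Delta_n$ and for $\Sigma_n$ near $\mathrm{Id}$. Hence $U_n-\Pi_n\Delta_n\to0$ in probability. It follows that $\limsup_N\operatorname{Av}_ND_{n,k}\le5(d+1)/L$. Since $L$ is arbitrary, the oracle property holds and $R(\beta)=k$.

Theorem 1 now gives $s(\beta)\le k$ at almost every such point. In the other direction, flatness implies that $a(u)-a(u-1)\to k$ along a set of $u$ of asymptotic Lebesgue density one. Therefore
$$a(T)\ge\int_0^T\{a(u)-a(u-1)\}\,du\ge\{k-o(1)\}T,$$
and $s(\beta)\ge k$. ∎

**Proof of Theorem 3:**

Cover $K$ by finitely many neighborhoods $O$ from Lemma 2. Among the points of $K\cap O$ that satisfy (3.2) but violate the conclusion, take a maximal $N^{-1/2}$-separated set. Suppose it has $L\ge1$ points. The uniform prior on this set gives mass at most $3^d/L$ to any ball of radius $N^{-1/2}$.

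If $L\ge3^dN^{(r-\eta)/2}$, then (A.6) holds. Since $D_{n,k}\le F_k^\mu$, Lemma 2 shows that one of the points satisfies the conclusion, a contradiction. So $L<3^dN^{(r-\eta)/2}$. By maximality, the balls of radius $N^{-1/2}$ about these points cover all the violating points in $K\cap O$. ∎

**Proof of Corollary 1:**

Fix a compact $K$. The points that lie in the exceptional balls of Theorem 3 for infinitely many $N=2^l$ form a set of Hausdorff dimension at most $(r-\eta)_+$.

For (i), take $\varepsilon$ smaller than the distance from $r$ to the integers. Then this set contains every $\beta\in K$ with $R(\beta)\le r$.

For (ii), take $r=k$. The set contains every $\beta\in K$ with $R(\beta)\le k$ and $\limsup_N\operatorname{Av}_ND_{n,k}(\beta)>\varepsilon$, and its dimension is less than $k$. Take the union over $\varepsilon=1/m$, $m\ge3$.

In both cases, finish by exhausting $\Omega$ with countably many compact sets. ∎

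**Proof of Corollary 2:**

Apply the equality in (A.2) with $P$ the point mass at $\beta$ and $Q=\mu$. Restricting the mixture $Q_N$ to $B(\beta,N^{-1/2})$ and using the convexity of relative entropy, we get
$$\frac12\int_0^Nb_\gamma(\beta)\,\frac{d\gamma}\gamma=\mathrm{KL}(P_N\|Q_N)\le\frac12-\log\mu\{B(\beta,N^{-1/2})\}.$$
If $b_\gamma(\beta)\to b$, this gives $b\le s(\beta)$. Also $R(\beta)\le b$. By Theorem 1, at almost every such point the three numbers are equal and (i)–(iii) hold. ∎
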